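# What a Perfect Response Model Is Worth in Auto-Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative response model forecasts horizon-aggregate cost and value curves, and a controller turns these forecasts into bids. We ask how much of the optimal online value can be earned this way when the forecasts are exact and the market is arbitrarily correlated. With $T$ ticks and value-per-cost in $[1,K]$, budget pacing without forecasts loses a factor of at most $\Gamma_0=\min\{T,1+\ln K\}$. We show that exact mean curves improve this bound by at most a constant factor. A different statistic of the aggregate cost curve, a single number per tick, reduces it to $\Gamma_1=1+\ln\Gamma_0$. This is optimal up to an additive constant, even among controllers given the full conditional law of all per-tick curves. The pattern repeats: with forecasts of forecasts nested to any depth $d\ge1$, the best factor lies between $\Gamma_d-9$ and $\Gamma_d+1$, where $\Gamma_d=1+\ln\Gamma_{d-1}$. Depth $\log^*\Gamma_0\pm O(1)$ is necessary and sufficient for any fixed factor above one.

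## 1 Introduction

An auto-bidder must decide how much to spend now without knowing what the rest of the campaign will offer. The Generative Response Model (GRM) of Yang, Zuo and Kim [1] splits this task in two. A model reads the history and predicts the remaining traffic, cost and value. A controller then solves for a bid multiplier on the predicted curves and replans at the next tick.

The analysis in [1] bounds the effects of prediction error and of planning with one multiplier. There is a third source of loss. An exact forecast describes what may arrive, but it does not say when the bidder will find out. The value of saving money depends on both. We therefore ask: *what is a perfect response model worth, and what should it predict?*

Earlier work covers two extremes. With no forecast, online knapsack algorithms lose a factor $1+\ln K$ [2–4]. With a full model of the market, nested conditional expectations approximate the optimal policy [5–7]. In particular, AmaniHamedani et al. [6] approximate single-choice stopping in time whose exponent grows only as the iterated logarithm $\log^*$ of the horizon.

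We study the interface between these extremes. The controller sees the history and exact forecasts of responses, and competes with the best online policy that knows the whole market.

**Contributions.** Mean response curves have almost no worst-case value, whatever controller uses them (Theorem 1). Solving the budget equation before taking the expectation gives a scalar target that improves the guarantee exponentially and tolerates prediction error (Theorem 2). Each further level of forecasting applies one more logarithm, for arbitrary budgets and lot sizes (Theorem 3). Our main result is a lower bound that matches at every depth, up to an absolute additive constant (Theorem 4). To our knowledge, no such bound was known even for single-choice stopping.

## 2 Problem Setup

**Markets.** A market is a process on a finite probability space. Tick $t=1,\dots,T$ reveals a context $s_t$ and a supply $Y_t$, which is a finite list of divisible lots. Lot $i$ has tick $t(i)$, cost $c_i>0$ and value-per-cost, or *efficiency*, $r_i\in[1,K]$. We allow $K=\infty$, meaning that no bound is known. Correlations are arbitrary, and bids do not affect later supply.

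**Information structure within a tick.** The history is $H_t=(s_{1:t},Y_{1:t})$. Thus the current tick's curves and traffic are known when the bid is chosen. This differs from [1], where the current traffic is revealed afterwards. It isolates the difficulty of planning over the horizon.

**Constrained objective.** Normalize the budget to 1. A policy spends $x_i\in[0,c_i]$ on lot $i$, as a function of $H_{t(i)}$, with $\sum_i x_i\le1$ on every outcome. Its value is $\mathbb E\sum_i r_ix_i$. Let $\mathrm{OPT}$ be the largest such value. Cost-per-acquisition (CPA) targets are treated in §5.5.

**Response curves.** In second-price auctions, multiplier $\alpha$ wins the lots with $r_i\ge1/\alpha$. The horizon-aggregate curves are

$$
\mathcal C_{t:T}(\alpha)=\sum_{t(i)\ge t}c_i\mathbf 1\{r_i\ge1/\alpha\},\qquad
\mathcal V_{t:T}(\alpha)=\sum_{t(i)\ge t}r_ic_i\mathbf 1\{r_i\ge1/\alpha\}.
$$

The traffic $I_{t:T}$ counts the lots in ticks $t,\dots,T$. Any purchase within a tick can be replaced by a multiplier, throttled at the marginal efficiency, with the same spend and no less value. We may therefore describe policies by their purchases.

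We repeatedly use one identity. If $P$ is a random variable and each $z_i$ is determined by $H_{t(i)}$, then

$$
\mathbb E\sum_i z_i\,\mathbb E[P\mid H_{t(i)}]=\mathbb E\Big[P\sum_i z_i\Big].\tag{1}
$$

## 3 Perfect Response Models

### 3.1 Mean curves and nested forecasts

A *controller* is a possibly randomized spending rule chosen before the market. It knows $T$ and $K$, and sees the history and the forecasts issued so far. Writing $\mathrm{ALG}$ for its expected value, its *ratio* is the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over markets.

**Mean forecasts.** We idealize GRM's point prediction as the conditional means of $I_{t:T}$, $\mathcal C_{t:T}(\cdot)$ and $\mathcal V_{t:T}(\cdot)$ given $H_t$.

**Nested forecasts.** Define

$$
F^0_t=Y_t,\qquad F^d_t=\mathrm{Law}\big(F^{d-1}_1,\dots,F^{d-1}_T\mid H_t\big).
$$

These are the iterated prediction processes of Aldous and of Hoover and Keisler [11, 12]. Note that $F^d_t$ determines $F^j_{1:t}$ for every $j<d$.

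Depth 1 contains every statistic of future responses, aggregate or per tick, including all correlations among them. Depth 2 also predicts how these forecasts will be revised. A stack of $d$ exact regression heads has depth at most $d$ if each head's labels are computed from the supply and the outputs of earlier heads.

Let $R_d(T,K)$ be the infimum of the ratio over controllers that receive $F^d_t$. Throughout,

$$
\Gamma_0=\min\{T,\,1+\ln K\},\qquad \Gamma_d=1+\ln\Gamma_{d-1}.
$$

### 3.2 The hindsight price as a learning target

Solve the budget equation on the realized aggregate curve, using the reduced budget $1/\Gamma_0$:

$$
q=\max\{\lambda>0:\ \mathcal C_{1:T}(1/\lambda)\ge1/\Gamma_0\}.
$$

Set $q=0$ if there is no such $\lambda$. The *hindsight price* $q$ is the reciprocal of a budget-pacing root. Checking one-sided derivatives shows that it minimizes the convex function

$$
\phi(\lambda)=\lambda/\Gamma_0+\sum_i c_i(r_i-\lambda)^+,\qquad\lambda\ge0.\tag{2}
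$$

Our target is $u_t=\mathbb E[q\mid H_t]$. It is determined by the history and the conditional law of the remaining aggregate cost curve. On logs that record all market prices, it is the least-squares regression of one scalar label per episode.

## 4 Analytic Control on Forecast Prices

**The base account.** Fix a scale $\beta>0$. If $\Gamma_0=T$, spend up to $\beta$ in each tick, best lots first. Otherwise use the booking limits of [3, 4]: buy from lot $i$ while cumulative spend is below $\beta(1+\ln r_i)$. Let $P_0$ be the largest efficiency of a lot not bought in full, or 0 if there is none.

**Lemma 1.** *On every outcome, the base account spends at most $\Gamma_0\beta$ and earns at least $\beta P_0+\sum_i c_i(r_i-P_0)^+$.*

*Proof.* The spending bound is immediate. Lots above $P_0$ are bought in full, so it suffices to show $\sum_i x_i\min\{r_i,P_0\}\ge\beta P_0$ when $P_0>0$. Under the first rule, some tick spends $\beta$ at efficiencies of at least $P_0$. Under the second, spend reaches $\beta(1+\ln P_0)$, and the purchase at cumulative spend $z$ has efficiency at least $\max\{1,e^{z/\beta-1}\}$. On $[0,\beta(1+\ln P_0)]$ this function is at most $P_0$ and integrates to $\beta P_0$. ∎

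No policy earns more than $P_0+\sum_i c_i(r_i-P_0)^+$ on any outcome. Hence $\beta=1/\Gamma_0$ gives ratio at most $\Gamma_0$ without forecasts.

**Algorithm 1 (hindsight-price pacing).** The input is a forecast $\hat u_t\ge0$ at each tick.

1. With probability $1/\Gamma_1$, run the base account with $\beta=1/\Gamma_0$.
2. Otherwise draw $\theta\in[1/\Gamma_0,1]$ once, with $\ln\theta$ uniform. Bid $\alpha_t=1/(\theta\hat u_t)$ until the budget is exhausted.

**Algorithm 2 (cascade).** Account 0 is the base account with scale $\beta_0$. Account $j=1,\dots,d$ has parameters $\beta_j>0$ and $\kappa_j\ge1$, and a state $\theta_j$ that starts at $1/\kappa_j$. It receives the forecast

$$
u^j_t=\mathbb E[P_{j-1}\mid H_t],\qquad\text{where } P_j=\theta_j^{\rm final}P_{j-1}.
$$

Each lot is offered to accounts $0,1,\dots,d$ in order. When an amount $c>0$ of efficiency $r$ reaches account $j\ge1$, that account spends

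$$
x=\min\Big\{c,\ \beta_j\Big(\ln\frac{r}{\theta_ju^j_t}\Big)^{+}\Big\}
\quad\text{and sets}\quad\theta_j\leftarrow\theta_je^{x/\beta_j}.
$$

Later accounts do not affect earlier ones. By induction, $P_{j-1}$ is a fixed function of $F^{j-1}_{1:T}$, so $u^j_t$ is a function of $F^j_t$. The cascade thus has depth $d$ and reads only $d$ numbers per tick.

## 5 Theoretical Analysis

We first rule out mean curves, then analyze the two algorithms, and then prove that they are optimal up to additive constants. Appendix A gives full proofs wherever this section gives a sketch.

### 5.1 Mean curves have almost no worst-case value

**Theorem 1 (Mean forecasts).** *For $T\ge3$ and $K<\infty$, every controller that receives only mean forecasts has ratio at least*

$$
1+(T-2)\big(1-K^{-1/(T-2)}\big)\ \ge\ (1-1/e)(\Gamma_0-1).
$$

*Proof sketch.* Efficiencies rise until an unknown tick, as in one-way trading [2]. A rare final burst of traffic restores the missing lots in expectation, so the mean curves do not reveal where the rise ends. ∎

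The bound tends to $1+\ln K$ as $T\to\infty$, which is exactly the forecast-free guarantee. It tends to $T-1$ as $K\to\infty$. It applies in particular to receding-horizon min-pacing on exact mean curves.

### 5.2 One number gains a logarithm

**Theorem 2 (Hindsight-price pacing).** *Let $\hat u_t\ge0$ be any function of $H_t$, and let $\delta=\mathbb E\max_t|\hat u_t-u_t|$. Algorithm 1 satisfies*

$$
\mathrm{OPT}\le\Gamma_1\,\mathrm{ALG}+3\delta.
$$

*In particular, $R_1(T,K)\le\Gamma_1$.*

*Proof.* Let $y$ be an optimal policy, and write $u_i,\hat u_i$ for the forecasts at tick $t(i)$. Since $\min\{r,\hat u\}=\int_0^1\hat u\mathbf 1\{r\ge\theta\hat u\}\,d\theta$,

$$
r_i\le(r_i-u_i)^++|u_i-\hat u_i|+\frac{\hat u_i}{\Gamma_0}
+\int_{1/\Gamma_0}^1\hat u_i\mathbf 1\{r_i\ge\theta\hat u_i\}\,d\theta.
$$

Multiply by $y_i$, sum, and take expectations. By conditional Jensen, the first term contributes at most $\mathbb E\sum_i c_i(r_i-q)^+$. The second contributes at most $\delta$. By (1), the third contributes at most $(\mathbb Eq+\delta)/\Gamma_0$. Their total is at most $\mathbb E\phi(q)+\delta+\delta/\Gamma_0$. By (2) and Lemma 1, $\mathbb E\phi(q)\le\mathbb E\phi(P_0)\le A_{\rm base}$, the value of the base account.

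Now fix $\theta$. Let $x$ be the corresponding threshold policy and $A_\theta$ its value. On every outcome it spends at least as much as $y$ spends on lots with $r_i\ge\theta\hat u_i$. Applying (1) twice gives

$$
\mathbb E\sum_i y_i\hat u_i\mathbf 1\{r_i\ge\theta\hat u_i\}
\le\mathbb E\Big[q\sum_i x_i\Big]+\delta
\le\mathbb E\sum_i x_i\hat u_i+2\delta
\le\frac{A_\theta}{\theta}+2\delta.
$$

Therefore $\mathrm{OPT}\le A_{\rm base}+\int_{1/\Gamma_0}^1A_\theta\,d\theta/\theta+3\delta=\Gamma_1\mathrm{ALG}+3\delta$. ∎

### 5.3 Each further forecast gains another logarithm

**Theorem 3 (Cascade).** *With suitable parameters, Algorithm 2 achieves the following.*

*(a) At every depth $d$, its ratio is at most $\Gamma_d+1$.*

*(b) If $\Gamma_m\le2$ and $0<\epsilon<1/2$, then at depth $m+\lceil\epsilon^{-3}\rceil$ it earns at least $(1-2\epsilon)\mathrm{OPT}$.*

*Proof sketch.* Every lot that reaches account $j$ has efficiency at most $u^j_t$. Earlier accounts have already earned enough to cover lots below $u^j_t/\Gamma_{j-1}$. Account $j$ therefore faces an effective range of $\Gamma_{j-1}$ and pays only its logarithm. Part (b) continues with many accounts of narrow range. ∎

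### 5.4 No forecast gains more

**Theorem 4 (Matching lower bound).** *For all $T$, $K$ and $d\ge1$,*

$$
\Gamma_d-9\ \le\ R_d(T,K)\ \le\ \Gamma_d+1.
$$

*The lower bound holds on markets that offer at most one unit-cost lot per tick and all share the same law of the supply process.*

*Proof sketch.* Consider an efficiency that doubles at each tick until supply ends, with survival probability about one half. Waiting gains nothing unless the context warns of the end. A warning that covers $n$ ticks is worth order $n$. Adding false alarms ensures that acting on a warning uses up the budget even when supply continues.

We can thus encode the rewards of any stopping problem in the availability of warnings, without changing the law of supply. A forecast of depth $d+1$ in the new market reveals no more about the old market than one of depth $d$. The encoding costs one exponential in the parameters, and we apply it $d$ times. ∎

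Theorems 2 and 4 show that horizon aggregation costs at most an additive constant in the worst-case ratio. Contexts are essential to the lower bound: without them, $F^1$ describes the whole market.

**Corollary 5.** *For every fixed $\rho>1$, the least $d$ with $R_d(T,K)\le\rho$ is $\log^*\Gamma_0\pm O_\rho(1)$.*

*Proof.* Let $\ell_d$ be the $d$-fold natural logarithm of $\Gamma_0$. By induction, $\ell_d\le\Gamma_d\le\ell_d+2$ whenever $\ell_d\ge1$. At the last such $d$ we have $\Gamma_d<e+2$, and hence $\Gamma_{d+2}<2$. Apply Theorems 3(b) and 4. ∎

### 5.5 CPA targets

Let $\tau$ be a CPA target and let $\eta>0$. Delete the lots with $1/r_i>(1+\eta)\tau$ and run either algorithm on the rest. In Algorithm 1, this is min-pacing with the cap $(1+\eta)\tau$ on the multiplier.

**Corollary 6.** *If the algorithm has ratio at most $R$, the capped version always has CPA at most $(1+\eta)\tau$. Its value is within a factor $(1+1/\eta)R$ of every policy that meets both the budget and the target $\tau$.*

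*Proof.* Suppose such a policy earns $V$, of which $V'$ comes from deleted lots. Its cost is at least $(1+\eta)\tau V'$ and at most $\tau V$. So it earns at least $\eta V/(1+\eta)$ from the remaining lots. ∎

The AuctionNet score used in [1] multiplies value by $\min\{1,(\tau/\mathrm{CPA})^2\}$. With $\eta=1/2$, our score is within a factor $27R/4$ of the best feasible policy. The lower bounds persist, since the target is slack when $\tau\ge1$.

## 6 Numerical Guarantees

Table 1 evaluates the theorems at the horizon $T=48$ of [1]. The value $K=3\cdot10^4$ is the ratio of the endpoints of that paper's multiplier range. These are worst-case bounds, not experimental results.

**Table 1.** Bounds on $\mathrm{OPT}/\mathrm{ALG}$ under a budget constraint.

| Information | $K=3\cdot10^4$ | $K=\infty$ |
|---|---|---|
| No forecast (Lemma 1) | ≤ 11.31 | ≤ 48 |
| Exact mean curves (Theorem 1) | ≥ 10.23 | ≥ 47 |
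| One scalar (Theorem 2) | ≤ 3.43 | ≤ 4.88 |
| Three nested scalars (Theorem 3) | ≤ 2.81 | ≤ 2.95 |

The separation between mean curves and the hindsight price is already large at this scale. The lower bound of Theorem 4 becomes informative only for much larger $T$ and $K$.

## 7 Related Work

**Pacing without forecasts.** Random thresholds and the rising-price lower bound come from one-way trading [2]. Exponential prices and booking limits come from [3, 4]. Our accounts apply these devices relative to a moving forecast.

**Nested conditional expectations.** Measuring rewards in units of a martingale is the idea of Jamshidian's multiplicative dual [8], and iterated duals appear in [8, 9]. Chen and Goldberg [5] obtain additive error $1/(d+1)$ at depth $d$ for stopping with rewards in $[0,1]$. Their relative guarantees depend on moments. Cetin, Chen and Goldberg [7] study packing under general correlations with simulator access.

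The closest upper bound is that of AmaniHamedani et al. [6]. For Bayesian optimal stopping with $n$ correlated observations, they give a $(1-\epsilon)$-approximation whose running time has exponent $1/\epsilon+\log^*n$. We claim no novelty for our upper bounds in the single-choice case. We add general budgets, the aggregate-curve target and the matching lower bounds. Those bounds concern information and do not limit the running time of an algorithm that can simulate contexts.

**Limited knowledge of the market.** Ezra et al. [15] measure the cost of not knowing the arrival order. Abdallah and Wajc [16] measure the cost of not knowing correlations, using signals that only the informed benchmark can interpret. Our controller is told exactly what each signal implies about supply, and lacks only knowledge of future signals. Kesselheim et al. [14] use the posterior mean of the hindsight allocation to compete with the offline optimum.

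**Prediction processes.** That the levels of the hierarchy differ is known qualitatively [11–13]. Theorem 4 quantifies the difference for a decision problem. The rise-or-vanish martingales in its proof are classical extremal examples for prophet inequalities [10].

## 8 Conclusion

In the worst case, a perfect response model is worth one logarithm. Mean curves do not deliver this gain, while the mean of the hindsight price does. Each further logarithm requires one more level of forecasting. We leave open the exact additive constants, CPA targets with no tolerance, and bids committed before the current tick's supply is known.

## Appendix A: Full Proofs

### A.1 Proof of Theorem 1 (Mean Forecasts)

Let $m=T-1$ and $w_k=K^{(k-1)/(m-1)}$ for $k\le m$. Fix a positive integer $n$.

Market $J\in\{1,\dots,m\}$ has no contexts. Each tick $k\le J$ offers a unit-cost lot of efficiency $w_k$, and ticks $J<k\le m$ are empty. With probability $1/n$, tick $T$ offers $n$ unit-cost lots of each efficiency $w_k$ with $k>J$. Otherwise it is empty.

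Through tick $J$, the history and mean forecasts coincide with those of market $m$. Let $x_k$ be the controller's expected spend at tick $k$ in market $m$. Then

$$
\mathrm{ALG}_J\le\sum_{k\le J}w_kx_k+K/n,\qquad \mathrm{OPT}_J\ge w_J.
$$

Take weights $\mu_J=1/w_J-1/w_{J+1}$, with $1/w_{m+1}=0$. They sum to 1, and

$$
\sum_J\mu_J\mathrm{ALG}_J\le1+K/n,\qquad
\sum_J\mu_Jw_J=1+(m-1)\big(1-K^{-1/(m-1)}\big).
$$

Let $n\to\infty$. The second inequality of the theorem follows from $1-e^{-x}\ge(1-1/e)\min\{x,1\}$. ∎

### A.2 Proof of Theorem 3 (Cascade)

Let $U_j=\mathbb EP_j$, and let $A_j$ be the expected value earned by account $j$.

*Step 1 (ceilings).* We claim that every lot not exhausted by accounts $0,\dots,j$ satisfies

$$
r_i\le\mathbb E[P_j\mid H_{t(i)}].\tag{3}
$$

For $j=0$, we have $r_i\le P_0$ on every continuation of the history. For $j\ge1$, induction gives $u^j_t\ge r_i>0$ for every lot that reaches account $j$, so its rule is well defined. If the lot is not exhausted, the updated state satisfies $r_i\le\theta_ju^j_t$. The state never decreases, so $\theta_ju^j_t\le\mathbb E[P_j\mid H_t]$. This proves (3).

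*Step 2 (spend and value).* Suppose a purchase $x>0$ moves the state of account $j$ from $\theta$ to $\theta'$. Then $\theta'\le r/u^j_t\le1$. Hence the account spends at most $\beta_j\ln\kappa_j$ in total. Moreover,

$$
rx\ge\beta_ju^j_t\,\theta'\ln(\theta'/\theta)\ge\beta_ju^j_t(\theta'-\theta).
$$

Summing over purchases and using (1) and Lemma 1 gives

$$
A_0\ge\beta_0U_0,\qquad A_j\ge\beta_j\big(U_j-U_{j-1}/\kappa_j\big).\tag{4}
$$

*Step 3 (part (a)).* Take $\kappa_j=\Gamma_{j-1}$, $\beta_d=1/\Gamma_d$ and $\beta_{j-1}=\beta_j/\Gamma_{j-1}$. By induction, accounts $0,\dots,j$ together spend at most $\beta_j\Gamma_j$, because

$$
\beta_{j-1}\Gamma_{j-1}+\beta_j\ln\Gamma_{j-1}=\beta_j\Gamma_j.
$$

So the cascade respects the budget. The bounds (4) telescope to $\mathrm{ALG}\ge U_d/\Gamma_d$.

An optimal policy earns at most $\mathrm{ALG}$ from lots that the cascade exhausts. By (3) and (1), it earns at most $U_d$ from the others. Thus $\mathrm{OPT}\le(1+\Gamma_d)\mathrm{ALG}$.

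*Step 4 (an exchange inequality).* Let $\mathrm{OPT}_j(a)$ be the optimal online value with budget $a$ on the supply left by accounts $0,\dots,j$. If account $j+1$ always spends at most $b\le a$, then

$$
\mathrm{OPT}_j(a)\le\mathrm{OPT}_{j+1}(a-b)+bU_j.\tag{5}
$$

To see this, let $y$ attain the left side and let $x$ be the purchases of account $j+1$. Let $y'$ buy $(y_i-x_i)^+$ from each lot in order, stopping when its spend reaches $a-b$. This policy is feasible for $\mathrm{OPT}_{j+1}(a-b)$.

If $y'$ reaches its limit, then $\sum_i(y_i-y'_i)\le a-(a-b)=b$. Otherwise $\sum_i(y_i-y'_i)\le\sum_i x_i\le b$. By (3) and (1), the purchases $y-y'$ are worth at most $bU_j$. This proves (5).

*Step 5 (part (b)).* Configure accounts $0,\dots,m$ as in Step 3 at depth $m$, with all scales multiplied by $\epsilon$. They spend at most $\epsilon$ and earn $A'\ge\epsilon U_m/2$.

Append $n=\lceil\epsilon^{-3}\rceil$ accounts with $\kappa=e^\epsilon$ and $\beta=b/\epsilon$, where $b=(1-\epsilon)/n$. Each spends at most $b$, so the budget holds. Also $\beta\le\epsilon^2$.

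Put $S=\sum_{j=m}^{m+n-1}U_j$. Scaling a policy down and then iterating (5) gives

$$
(1-\epsilon)\mathrm{OPT}_m(1)\le\mathrm{OPT}_m(nb)\le bS.
$$

By (4), the appended accounts earn at least

$$
\beta(1-e^{-\epsilon})S-\beta U_m\ \ge\ (1-\epsilon/2)\,bS-2\epsilon A'.
$$

Hence $\mathrm{ALG}\ge(1-2\epsilon)\big(A'+\mathrm{OPT}_m(1)\big)$. Finally, $\mathrm{OPT}\le A'+\mathrm{OPT}_m(1)$, by splitting an optimal policy into its overlap with accounts $0,\dots,m$ and the remainder. ∎

### A.3 Proof of Theorem 4 (Matching Lower Bound)

The upper bound is Theorem 3(a).

A *stopping market with rewards* $w_1,\dots,w_m\ge1$ offers, at step $k$, either nothing or one unit-cost lot of efficiency $w_k$. Write $W_k\in\{0,w_k\}$ for the offer. A *depth-$d$ allocation* chooses $x_k\ge0$ from $(H_k,F^d_{1:k})$ and private randomness, with $\sum_kx_k\le1$. It may assign money to an empty step.

**Lemma 2 (Lifting).** *Fix the rewards and numbers $1\ge g_1\ge\dots\ge g_m>0$. There is an $N\le3\sum_kw_k/g_k$ and a map from stopping markets $M$ with these rewards to stopping markets $\tilde M$ with rewards $1,2,4,\dots,2^{N-1}$, such that:*

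*(i) the law of the supply in $\tilde M$ does not depend on $M$;*

*(ii) $\mathrm{OPT}(\tilde M)\ge\mathrm{OPT}(M)$;*

*(iii) for every $d\ge0$ and every depth-$(d+1)$ controller, there is one depth-$d$ allocation $x$ such that, for all $M$,*

$$
\mathrm{ALG}(\tilde M)\le\mathbb E_M\sum_kx_k(W_k+g_k).
$$

*Proof. Step 1 (construction).* Split the ticks into consecutive blocks $D_1,\dots,D_m$ of lengths $n_k=\lceil2w_k/g_k\rceil$, and let $N=\sum_kn_k$. Let $k(t)$ be the block of tick $t$. Set $k(N+1)=m+1$ and $g_{m+1}=g_m$.

Draw a lifetime $L\in\{0,\dots,N+1\}$ with

$$
\Pr(L\ge t)=g_{k(t)}2^{1-t},\qquad1\le t\le N+1.
$$

Tick $t$ offers its lot, of efficiency $2^{t-1}$, exactly when $L\ge t$. This gives (i).

For $1\le t\le N$, let $p_t=2^{t-1}\Pr(L=t)=g_{k(t)}-g_{k(t+1)}/2$. Define

$$
\omega_k=\sum_{t\in D_k}p_t=\frac{(n_k+1)g_k-g_{k+1}}2,\qquad
\nu_k(t)=\frac{p_t}{\omega_k}\quad(t\in D_k).
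$$

The choice of $n_k$ gives

$$
w_k\le\omega_k,\qquad\omega_k+g_{k+1}/2\le w_k+g_k.\tag{6}
$$

Given $L$, draw independent warnings $Z_1,\dots,Z_m$. Set $Z_k=L$ if $L\in D_k$, and draw $Z_k\sim\nu_k$ otherwise. Let $\xi=(L,Z_{1:m})$ be independent of the outcome of $M$.

Throughout block $k$, the context shows the history $H_k$ of $M$. It also shows $Z_k$ if $W_k>0$.

*Step 2 (the informed policy).* Let $y$ be optimal in $M$. When $W_k>0$, spend $y_k$ at tick $Z_k$ if its lot is offered. This respects the budget. Counting only outcomes with $L\in D_k$, block $k$ earns at least $\omega_k\mathbb Ey_k$. Now (6) gives (ii).

*Step 3 (forecasts lose one level).* For $t\in D_k$, put

$$
O_t=\Big(W_{1:k},\ \min\{L,t\},\ \big(Z_j\mathbf 1\{W_j>0\}\big)_{j\le k}\Big).
$$

The history of $\tilde M$ is equivalent to $(H_k,O_t)$. Each value of this pair specifies the intersection of an event of $M$ with an event of $\xi$, and the latter depends only on $O_t$. So given the history, the outcome of $M$ and $\xi$ remain independent. The first has its law given $H_k$. The second has a law $\pi_t(\cdot\mid O_t)$, where the kernel $\pi_t$ does not depend on $M$.

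We claim that there are functions $\Phi^d_t$, also not depending on $M$, with

$$
\tilde F^{d+1}_t=\Phi^d_t\big(O_t,F^d_{k(t)}\big).\tag{7}
$$

For $d=0$, the supply path is a function of $L$, so its conditional law is determined by $\pi_t(\cdot\mid O_t)$.

Suppose (7) holds for $d$. Since $F^d_{1:m}$ determines $W_{1:m}$, the path $\tilde F^{d+1}_{1:N}$ is a fixed function of $(\xi,F^d_{1:m})$. Given the history, that pair has law $\pi_t(\cdot\mid O_t)\otimes F^{d+1}_{k(t)}$. This proves (7) for $d+1$.

*Step 4 (simulation).* Define the allocation as follows. Draw independent $Z_k\sim\nu_k$ privately, and simulate the controller on the outcome $L=N+1$. Let $x_k$ be its total spend in block $k$. By (7), this requires only $(H_k,F^d_{1:k})$. The simulated outcome has positive probability in $\tilde M$, so $\sum_kx_k\le1$.

*Step 5 (comparing values).* Fix the outcome of $M$ and the controller's random seed, and let $t\in D_k$. By (7), on the event $L\ge t$ the controller's spend at tick $t$ depends only on the warnings shown so far. It is the same function of them as in the simulation.

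If $W_k=0$, only warnings from earlier blocks are shown, and

$$
2^{t-1}\Pr\big(L\ge t,\ Z_{1:k-1}=z_{1:k-1}\big)=g_k\prod_{j<k}\nu_j(z_j).
$$

If $W_k=w_k$, we separate false and true warnings:

$$
\begin{aligned}
&2^{t-1}\Pr\big(L\ge t,\ Z_{1:k}=z_{1:k}\big)\\
&\quad=2^{t-1}\Big[\Pr(L>\max D_k)\,\nu_k(z_k)+\Pr(L=z_k)\mathbf 1\{z_k\ge t\}\Big]\prod_{j<k}\nu_j(z_j)\\
&\quad\le\big(g_{k+1}/2+\omega_k\big)\prod_{j\le k}\nu_j(z_j)
\ \le\ (w_k+g_k)\prod_{j\le k}\nu_j(z_j).
\end{aligned}
$$

The first inequality uses $t\le\max D_k$, together with $2^{t-1}\Pr(L=z_k)\le p_{z_k}=\omega_k\nu_k(z_k)$ for $z_k\ge t$. The second is (6).

In both cases, the expected value earned at tick $t$ is at most $W_k+g_k$ times the expected simulated spend at that tick. Summing and averaging gives (iii). ∎

**Lemma 3 (Starting family).** *For every $G\ge8$ there are rewards $w_k$, nonincreasing $g_k\in(0,1]$ with $\sum_kw_k/g_k\le G$, and a prior on deterministic stopping markets without contexts, with the following properties. Averaged over the prior, $\mathrm{OPT}\ge\ln G-5.66$, and every depth-0 allocation has $\mathbb E\sum_kx_k(W_k+g_k)\le1$.*

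*Proof. Step 1 (construction).* Use one epoch for each integer $h\ge1$ with $G4^{-h}\ge2$, in increasing order of $h$. Let $m_h$ be the largest integer with $m_h(m_h+1)\le G4^{-h}$. Epoch $h$ has steps $l=m_h,\dots,1$, in that order, with

$$
w_{h,l}=\frac{G4^{-h}}{l(l+1)}\ge1,\qquad g_{h,l}=2^{-h}.
$$

Then $\sum w/g\le\sum_hG2^{-h}\le G$. Draw independent uniform $\zeta_h\in(0,1)$, and offer lot $(h,l)$ exactly when $\zeta_h\le2^{-h}/w_{h,l}$. Each realization is one deterministic market.

*Step 2 (allocations).* Under the prior, the offers within epoch $h$ form a martingale of mean $2^{-h}$. At the start of epoch $h+1$, the conditional mean of $W+g$ is $2^{-h}$, which is at most its preceding value. So $S_k=W_k+g_k$ is a nonnegative supermartingale with $\mathbb ES_1=1$.

For any depth-0 allocation, $\sum_{j\le k}x_jS_j+(1-\sum_{j\le k}x_j)S_k$ is then also a supermartingale, starting at $S_1$. Hence $\mathbb E\sum_kx_kS_k\le1$.

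*Step 3 (the optimum).* Let $X_h$ be the largest offer in epoch $h$. Since $w_{h,l}/w_{h,l-1}=(l-1)/(l+1)$ for $l\ge2$,

$$
\mathbb EX_h=2^{-h}\sum_{l=1}^{m_h}\frac2{l+1}
\ge2^{-h}\ln\frac{(m_h+2)^2}4\ge2^{-h}\ln\big(G4^{-h-1}\big).
$$

Also $\Pr(X_h>0)\le2^{-h}$, so $\mathbb E(X_h-1)^+\ge2^{-h}\big(\ln(G4^{-h-1})-1\big)$. This expression is negative for every omitted $h$. Summing over all $h\ge1$ therefore gives

$$
\sum_h\mathbb E(X_h-1)^+\ge\ln G-3\ln4-1.
$$

For $v\ge1$, the events $\{X_h>v\}$ are independent and their probabilities sum to at most $1/v$. Bonferroni's inequality gives

$$
\Pr\big(\max_hX_h>v\big)\ge\sum_h\Pr(X_h>v)-\frac1{2v^2}.
$$

Integrating over $v\ge1$ yields $\mathbb E\max_hX_h\ge\ln G-3\ln4-3/2\ge\ln G-5.66$. In a deterministic market, $\mathrm{OPT}=\max_hX_h$. ∎

**Completing the proof.** Put $G=\Gamma_{d-1}/5$. If $\ln G\le6$, then $\Gamma_d<9$ and there is nothing to prove. So assume $\ln G>6$, and define $a_0=G$ and $a_j=64^{a_{j-1}}$.

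*Step 1 (iterating the lift).* Lift the family of Lemma 3 using its numbers $g_k$. The result has $N_1\le3a_0$ ticks.

Suppose the $j$-th lift has $N_j\le3a_{j-1}$ ticks. Its rewards sum to less than $2^{N_j}\le8^{a_{j-1}}$. Lift it again with the constant $g=8^{-a_{j-1}}$. Then $N_{j+1}\le3\cdot64^{a_{j-1}}=3a_j$. Stop after $d$ lifts.

*Step 2 (size).* We show by induction that $5a_j\le\Gamma_{d-1-j}$ for $0\le j\le d-1$. Equality holds at $j=0$. For the inductive step, $a_j\ge8$ gives

$$
\Gamma_{d-2-j}=e^{\Gamma_{d-1-j}-1}\ge e^{5a_j-1}\ge5\cdot64^{a_j}.
$$

Thus $N_d\le\Gamma_0\le T$, and all efficiencies are at most $2^{N_d-1}\le e^{\Gamma_0-1}\le K$. Append empty ticks to reach horizon $T$. They carry no information, so the forecasts change only by a fixed re-encoding.

*Step 3 (ratio).* Take any depth-$d$ controller and apply Lemma 2(iii) to undo the lifts one at a time. Undoing a lift with constant $g$ gives an allocation of one lower depth. Dropping its spending on empty steps turns it into a controller, whose value is smaller than the previous controller's by at most $g$.

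Undoing the first lift gives a depth-0 allocation, to which Lemma 3 applies. Averaged over the prior,

$$
\mathrm{ALG}\le1+\sum_{j\ge0}8^{-a_j}\le1+2\cdot8^{-G}.
$$

By Lemma 2(ii), the average of $\mathrm{OPT}$ is still at least $\ln G-5.66$. Some market in the family therefore has

$$
\frac{\mathrm{OPT}}{\mathrm{ALG}}\ \ge\ \frac{\ln G-5.66}{1+2\cdot8^{-G}}\ \ge\ \ln G-6\ =\ \Gamma_d-7-\ln5\ >\ \Gamma_d-9.
$$

By Lemma 2(i), all markets in the family share one law of supply. ∎
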